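\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\KKT}{\mathrm{KKT}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{exam}{Example}

\title{From KKT Points to Hyper-Stationarity at the Optimal Rate\\
in Bilevel Optimization with a Merely Convex Lower Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Bi-Level Optimization (BLO) with a merely convex lower level, Liu, Liu, Yao, Zeng and Zhang gave a single-loop method whose squared KKT residual decays as $\widetilde O(K^{-2/13})$ under a constraint qualification. This result and its successors concern a single-level reformulation. They do not establish stationarity of the hyper-objective, which may be discontinuous in this setting. We prove such a guarantee. A single-loop inertial method attains the rate $O(1/K)$ for the KKT residual under a weaker constraint qualification. If the lower-level objective has a continuous third derivative in its own variable, the same rate holds for the squared proximal step of the exact hyper-objective and for the squared distance to the corresponding optimistic response. The rate is optimal on our problem class. The key is a global inequality by which convexity turns a KKT residual into a certificate for the bilevel problem itself. The third derivative cannot be dropped. With Lipschitz Hessians only, KKT points remain easy to approximate, but every randomized algorithm needs exponentially many queries to approach an approximately stationary point of the hyper-objective.
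\end{abstract}

\section{Introduction}
Bi-Level Optimization (BLO) models learning tasks, such as hyperparameter optimization and meta learning, in which an Upper-Level (UL) objective is evaluated at a minimizer of a Lower-Level (LL) objective. The resulting function of the UL variable is the \emph{hyper-objective}. For smooth data and a strongly convex LL problem it is differentiable, and gradient methods drive its squared gradient to zero at the rate $O(1/K)$ \cite{GW}. A merely convex LL problem is much less understood.

Liu et al.\ \cite{BAGDC} treated this case by Bilevel Alternating Gradient with Dual Correction (BAGDC). They assume a UL objective that is strongly convex in the LL variable, bounded iterates, and the linear independence constraint qualification (LICQ) at limit points. Their Theorem 3.2 bounds the squared KKT residual by $O(\max\{K^{11p-1}\ln K,K^{-2p}\})$, which is $\widetilde O(K^{-2/13})$ for the best $p$. With bounded multipliers, sl-BAMM \cite{BAMM} approaches the exponent $2/5$. Its Newton variant \cite{DYYZ} approaches $1/2$ in gradient evaluations and $2/5$ in Hessian-vector products. The exponent $1$, counted in outer iterations, is known for a related residual when the LL Hessian has a uniform spectral gap \cite{GALET,DYYZ}. It is also known for general equality constraints under uniform LICQ, when a linear system is solved at each step \cite{EN,LDWW}.

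A second line of work studies the hyper-objective itself. Chen, Xu and Zhang \cite{CXZ} showed that finding small hypergradients can be intractable for zero-respecting algorithms when the LL problem is convex. They obtained near-optimal rates under a Polyak--{\L}ojasiewicz (PL) condition. Chen, Li and So \cite{CLS} obtained Clarke stationarity under an error bound in the LL variable alone. Such conditions make the hyper-objective locally Lipschitz. Clarke-type stationarity with nonunique LL solutions is also studied in \cite{Clarke}, with dimension-dependent iteration bounds of order $\epsilon^{-5}$ or larger.

\subsection{Motivations and Contributions}
There is a gap between these two lines. Under the hypotheses of \cite{BAGDC}, the PL condition can fail and the hyper-objective can jump at its minimizer (Example~\ref{ex}). A faster KKT rate does not by itself close this gap. {\it Can a single-loop method find stationary points of the original bilevel problem in this setting, as fast as in the strongly convex case?}

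The answer depends on one derivative. A positive semidefinite matrix that varies smoothly must vary slowly on the directions in which it is nearly singular. For the LL Hessian, these are the directions in which the LL solution can move quickly. The strong convexity of the UL objective therefore absorbs the curvature of the constraint along them. Our contributions are as follows.
\begin{itemize}
\item We prove a global inequality for the Lagrangian when the LL objective is $C^3$ in the LL variable (Proposition~\ref{prop:cert}). It shows that every KKT point is stationary for the exact hyper-objective, with no constraint qualification or growth condition.
\item We give a single-loop method with KKT rate $O(1/K)$ under an error bound weaker than LICQ. Combined with the inequality, this yields our main result: the rate $O(1/K)$ for hyper-stationarity (Theorems~\ref{thm:main} and~\ref{thm:unif}). To our knowledge, no such rate was known for a class containing discontinuous hyper-objectives.
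\item We show that the extra smoothness is needed. Under the smoothness assumptions of \cite{BAGDC}, hyper-stationarity takes exponentially many queries, even if LICQ holds everywhere (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Bilevel Inertial Gradient with Dual Correction}
We study the problem
\begin{equation}\label{blo}
\min_{x\in\R^n,\,y\in\R^m}F(x,y)\quad\text{s.t.}\quad y\in\Sol(x):=\arg\min_{y'}f(x,y').
\end{equation}
Write $z=(x,y)$ and $c(z)=\nabla_yf(z)$, and let $J(z)\in\R^{m\times(n+m)}$ be the Jacobian of $c$. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
The function $f(x,\cdot)$ is convex for every $x$, the maps $\nabla F$ and $J$ are $1$-Lipschitz, and $\|J\|\le1$.
\end{assumption}

The value $1$ is a normalization, obtained by dividing $F$ and $f$ by constants. The feasible set of \eqref{blo} is $\M=\{z:c(z)=0\}$. The hyper-objective is $\varphi(x)=\inf_{y\in\Sol(x)}F(x,y)$, with $\inf\emptyset=+\infty$. If $F(x,\cdot)$ is strongly convex and $\Sol(x)\ne\emptyset$, the infimum is attained at a unique point $y^*(x)$, the optimistic response.

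\subsection{Fundamental Issues and a Counter-Example}
The norm of the hypergradient is not a usable measure of progress here.

\begin{exam}\label{ex}
Let $g:\R\to\R$ be smooth and even, with $g''=0$ on $[-1,1]$, $0<g''\le1$ elsewhere, and $g''(y)=1$ for $|y|\ge2$. Take $f=g(y)-xy$ and $F=(x^2+y^2)/2$. LICQ holds everywhere because $J=(-1,g'')$. We have $\Sol(0)=[-1,1]$ and $\varphi(0)=0$. For $x\ne0$, the response $y^*(x)$ has the sign of $x$ and $|y^*(x)|>1$. Hence $\varphi(x)>1/2$ and $|\varphi'(x)|=|x+y^*/g''(y^*)|>1$.
\end{exam}

We therefore use the proximal step, as Davis and Drusvyatskiy \cite{DD} do for weakly convex functions. For $\rho\ge1$ and $F$ strongly convex in $y$, define
\[
\mathrm{Prox}_\rho(x)=\arg\min_{x'}\Big\{\varphi(x')+\frac\rho2\|x'-x\|^2\Big\},\qquad
\Hyp_\rho(x,y)=\sup_{\hat x\in\mathrm{Prox}_\rho(x)}\big\{\rho^2\|x-\hat x\|^2+\|y-y^*(\hat x)\|^2\big\},
\]
with $\Hyp_\rho=+\infty$ if $\mathrm{Prox}_\rho(x)$ is empty. The minimization is global, and $\varphi$ is not regularized.

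Call $x$ \emph{$\epsilon$-near-stationary} if $\varphi$ has a Fr\'echet subgradient of norm at most $\epsilon$ at some point within distance $\epsilon$ of $x$. The vector $\rho(x-\hat x)$ is a Fr\'echet subgradient at each $\hat x\in\mathrm{Prox}_\rho(x)$. So $\Hyp_\rho(x,y)\le\epsilon^2$ implies that $x$ is $\epsilon$-near-stationary.

\subsection{The Single-Level Reformulation and Inertial Dual Correction}
Following \cite{BAGDC}, view \eqref{blo} as $\min\{F(z):c(z)=0\}$ and put
\[
\Lag(z,v)=F(z)-\ip{v}{c(z)},\qquad \KKT(z,v)=\|\nabla F(z)-J(z)^\top v\|^2+\|c(z)\|^2.
\]
We say that the \emph{error bound} holds at $\bar z\in\M$ if $\dist(z,\M)\le\kappa\|c(z)\|$ for some $\kappa$ and all $z$ near $\bar z$. The distance is taken jointly in $(x,y)$. LICQ means that $J(\bar z)$ has full row rank, and it implies the error bound by the Lyusternik--Graves theorem. The converse fails: $f=(y_1-x)^2/2$ with $y\in\R^2$ satisfies the error bound everywhere and LICQ nowhere.

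Algorithm~\ref{alg} keeps the idea of \cite{BAGDC} of correcting $v$ by the stationarity residual. It replaces the aggregation of $F$ and $f$ by heavy-ball momentum \cite{Polyak} in both $z$ and $v$. The number $\eta$ is the absolute constant of Proposition~\ref{prop:V}, and $J_k=J(z_k)$.

\begin{algorithm}[h]
\caption{Bilevel Inertial Gradient with Dual Correction (BIGDC)}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialize:} input $(x_{\rm in},y_{\rm in})$; set $\tilde y=y_{\rm in}$ and $\kappa=G=1$.
\State {\bf New stage:} set $\theta=\eta/\kappa$, $\gamma=\theta^2/G$, $\Lambda=G/\theta$.
\State While $\|c(x_{\rm in},\tilde y)\|>\theta^2$, replace $\tilde y$ by $\tilde y-c(x_{\rm in},\tilde y)$.\Comment{warm-up}
\State Set $z_0=(x_{\rm in},\tilde y)$, $u_0=0$, $v_0=w_0=0$, $B_0=0$.
\For{$k=0,1,\dots$}
\State let $s_k=c(z_k)/\gamma$ and $r_k=\nabla F(z_k)-J_k^\top v_k$;
\State if $B_k<-\|s_k\|^2-\|u_k\|^2$, double $\kappa$ and start a new stage;\Comment{first test}
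\State if $\|\nabla F(z_k)\|>G$, double $G$, set $\kappa\gets\max\{\kappa,G\}$ and start a new stage;
\State accept $(z_k,v_k)$;
\State $u_{k+1}=(1-\theta)u_k-\theta r_k-\eta J_k^\top s_k$, \quad $z_{k+1}=z_k+\eta\gamma u_{k+1}$;
\State $w_{k+1}=(1-\theta)w_k+\eta J_kr_k$, \quad $v_{k+1}=\mathrm{Proj}_{\{\|v\|\le\Lambda\}}(v_k+\eta w_{k+1})$;
\State $B_{k+1}=\min\big\{B_k+\theta\big(3\|u_k\|^2+3\|r_k\|^2+3\|w_k\|^2-\tfrac14\|s_k\|^2\big),\ \|s_{k+1}\|^2+\|u_{k+1}\|^2\big\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Two features are worth noting.
\begin{itemize}
\item An iteration uses one gradient of each objective and three Hessian-vector products. No linear system is solved.
\item The error bound constant is not an input. The scalar $B_k$ monitors the only consequence of the error bound that the descent analysis needs.
\end{itemize}

\section{Theoretical Investigation}
Subscripts count iterations within one stage. We write $(z^k,v^k)=(x^k,y^k,v^k)$ for the accepted iterates of all stages, listed consecutively. The letter $C$ denotes absolute constants. The proofs are in the Supplemental Material.

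\subsection{General Results for the LL Merely Convex Case}
Within a stage, let $N_k=\|r_k\|^2+\|s_k\|^2+\|u_k\|^2+\|w_k\|^2$. Since $\gamma\le1$, we have $\KKT(z_k,v_k)\le N_k$. Our Lyapunov function is
\[
V_k=\Lag(z_k,v_k)+\frac{\eta\gamma}{\theta}\Big(X_k+\frac{P_k}2+\frac{B_k}{12}+bD_k\Big),
\]
where $X_k=\ip{r_k}{u_k}+\ip{s_k}{w_k}$ and
\[
P_k=\|s_k\|^2+\|u_k\|^2-\eta\ip{s_k}{J_ku_k},\qquad D_k=\|r_k\|^2+\|w_k\|^2+\eta\ip{J_kr_k}{w_k}.
\]

\begin{proposition}\label{prop:V}
There are absolute constants $b\ge1$ and $\eta\in(0,1/10]$ such that the following hold in every stage.
\begin{itemize}
\item[(i)] If $k$ and $k+1$ are accepted, then $V_{k+1}-V_k\le-\eta\gamma N_k/100$.
\item[(ii)] If $k$ is accepted, then $N_k\le G^2/\eta^2$, $\|c(z_k)\|\le\kappa^{-2}$, and
$F(z_k)+\frac{\eta\gamma}{100}\sum_{j\le k}N_j\le F(z_0)+2$.
\item[(iii)] If $k$ is accepted and $\dist(z_j,\M)\le\kappa\|c(z_j)\|$ for all $j\le k$, then the first test does not end the stage at $k+1$.
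\end{itemize}
\end{proposition}

To pass from the KKT residual to $\varphi$, we use the UL assumption of \cite{BAGDC} and one more derivative in $y$.

\begin{assumption}\label{as:2}
The function $F(x,\cdot)$ is $\sigma$-strongly convex for every $x$, where $0<\sigma\le1$. The third derivative $\nabla_y^3f$ exists and is continuous in $(x,y)$.
\end{assumption}

\begin{proposition}\label{prop:cert}
Suppose Assumption~\ref{as:2} holds. Let $z=(x,y)$, $\Lambda\ge\max\{1,\|v\|\}$, $r=\nabla_z\Lag(z,v)$ and $\delta=\sigma/(8\Lambda)$. Choose $\tau\in(0,1]$ such that
\[
\|\nabla_y^3f(x,p)-\nabla_y^3f(x,p')\|\le\delta\quad\text{whenever }\|p-y\|\le1/\delta\text{ and }\|p'-p\|\le\tau,
\]
and put $\varrho=17\Lambda^2/(\sigma\tau^2)$. Then every $z'=(x',y')$ satisfies
\begin{equation}\label{cert}
\Lag(z',v)\ge\Lag(z,v)+\ip{r}{z'-z}+\frac\sigma4\|y'-y\|^2-\varrho\big(\|x'-x\|^2+\|c(z')-c(z)\|^2\big).
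\end{equation}
If $\M\ne\emptyset$ and $\rho\ge4\varrho$, then
\begin{equation}\label{transfer}
\Hyp_\rho(x,y)\le24\rho^2\big(\|r\|^2+\dist(z,\M)^2\big).
\end{equation}
If $\KKT(z,v)=0$, then $y=y^*(x)$ and $\varphi(x')\ge\varphi(x)-\varrho\|x'-x\|^2$ for all $x'$.
\end{proposition}

The constant $\varrho$ involves no lower bound on the nonzero eigenvalues of $\nabla^2_{yy}f$. The proposition does not depend on the algorithm, so it also applies to the KKT points found by BAGDC. Its proof uses the argument behind Glaeser's inequality for nonnegative functions \cite{Glaeser}. Inequality \eqref{cert} resembles the hidden convexity of augmented Lagrangians \cite{Rock}. That property is local and rests on a sufficient optimality condition, whereas \eqref{cert} is global and holds at every point.

Our main theorem has the same form as \cite[Theorem 3.2]{BAGDC}.

\begin{theorem}\label{thm:main}
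Suppose the points $(x,y)$ generated by BIGDC are bounded. Suppose also that the error bound (for instance, LICQ) holds at every limit point of $(z^k)$ that lies in $\M$. Then there are finitely many stages and warm-up steps, and the following hold.
\begin{itemize}
\item[(a)] $\sum_k\KKT(z^k,v^k)<\infty$. In particular, $\min_{k\le K}\KKT(z^k,v^k)=o(1/K)$, and every limit point is a KKT point.
\item[(b)] Under Assumption~\ref{as:2}, there is $\rho_0$ such that, for every $\rho\ge\rho_0$,
\[
\sum_k\Hyp_\rho(x^k,y^k)<\infty,\qquad\text{and hence}\qquad\min_{k\le K}\Hyp_\rho(x^k,y^k)=o\Big(\frac1K\Big).
\]
Every limit point $(\bar x,\bar y)$ satisfies $\bar y=y^*(\bar x)$ and $\varphi(x)\ge\varphi(\bar x)-\rho_0\|x-\bar x\|^2$ for all $x$.
\item[(c)] If $F$ and $f$ are real analytic, then $(z^k,v^k)$ converges, and the rates in (a) and (b) improve to $o(1/K^2)$.
\end{itemize}
\end{theorem}

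The hypothesis on the iterates can be replaced by one on the data. This gives dimension-free constants.

\begin{assumption}\label{as:3}
$F$ is bounded below and $R=\dist(y_{\rm in},\Sol(x_{\rm in}))$ is finite. Put $\bar F=2+\max_{\|y-y_{\rm in}\|\le2R}F(x_{\rm in},y)$ and $\Delta=\bar F-\inf F$. For some $\kappa_*\ge\sqrt\Delta$, we have $\dist(z,\M)\le\kappa_*\|c(z)\|$ on $\Omega=\{z:F(z)\le\bar F,\ \|c(z)\|\le1\}$.
\end{assumption}

For example, such a $\kappa_*$ exists if $\Omega$ is compact and LICQ holds on $\Omega\cap\M$.

\begin{theorem}\label{thm:unif}
Under Assumption~\ref{as:3}, BIGDC makes at most $C\kappa_*^2(1+R)$ warm-up and rejected steps in total, and
\[
\min_{k<K}\KKT(z^k,v^k)\le\frac{C\kappa_*^2\Delta^{3/2}}K.
\]
Suppose also that Assumption~\ref{as:2} holds and that $\nabla_y^3f$ is $1$-Lipschitz in $y$. Then, for all $\rho\ge C\kappa_*^4\Delta^2/\sigma^3$,
\[
\min_{k<K}\Hyp_\rho(x^k,y^k)\le\frac{C\rho^2\kappa_*^4\Delta^{3/2}}K.
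\]
\end{theorem}

\subsection{Sharpness of the Rate and of the Smoothness Assumption}
The order $1/K$ is optimal on the class of Theorem~\ref{thm:unif}. To see this, take $f=\|y\|^2/2$ and $F=h(x)+\|y\|^2/2$, where $\nabla h$ is $1$-Lipschitz and $h(0)-\inf h\le1$. Then $\varphi=h$ and $\|\nabla h(x)\|^2\le4\Hyp_\rho(x,y)$. In high dimension, every algorithm needs $\Omega(\epsilon^{-2})$ queries to reach $\|\nabla h\|\le\epsilon$ for some such $h$ \cite{CDHS}.

Without the third derivative, no dimension-free rate is possible.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ such that, for every $n\ge2$, there are problems $(F,f_\nu)$ with $m=n+1$, indexed by unit vectors $\nu\in\R^n$, that have the following properties.
\begin{itemize}
\item[(a)] $F$ is a convex quadratic and is $1$-strongly convex in $y$. The full gradient and Hessian of $f_\nu$ are $1$-Lipschitz, and LICQ holds everywhere. Assumptions~\ref{as:1} and~\ref{as:3} hold for the input $(0,0)$, with absolute constants.
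\item[(b)] The origin is a KKT point, but $x=0$ is not $\epsilon_0$-near-stationary.
\item[(c)] Let $\nu$ be uniformly distributed. Any randomized algorithm that makes $K$ queries for values, gradients and full Hessians returns an $\epsilon_0$-near-stationary point with probability at most $(K+1)e^{-n/800}$.
\end{itemize}
\end{theorem}

Hiding a descent direction in a narrow cone is an idea of Kornowski and Shamir \cite{KS}, who used it for nonsmooth Lipschitz functions. The new point is that a convex LL problem with a Lipschitz Hessian can produce such a cone.

\subsection{Special Discussion for the LL Strongly Convex Case}
If $f(x,\cdot)$ is $\sigma_f$-strongly convex, the error bound holds globally with constant $1/\sigma_f$. Assumption~\ref{as:3} then only requires $F$ to be bounded below. Moreover, $y^*$ is $1/\sigma_f$-Lipschitz, and $\varphi(x)=\Lag(x,y^*(x),v)$ for every fixed $v$. The chain rule gives
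\[
\|\nabla\varphi(x)\|\le(1+\sigma_f^{-1})\big(\|\nabla_z\Lag(z,v)\|+(1+\|v\|)\sigma_f^{-1}\|c(z)\|\big).
\]
The first part of Theorem~\ref{thm:unif} thus recovers the known rate $\min_{k<K}\|\nabla\varphi(x^k)\|^2=O(1/K)$ of \cite[Theorem 3.3]{BAGDC}, without Assumption~\ref{as:2}.

\section{Conclusion}
For a merely convex LL problem, the KKT guarantee of \cite{BAGDC} can be strengthened to stationarity of the exact hyper-objective at the rate $O(1/K)$, within a single loop. This uses one more derivative in the LL variable, and without it the task is intractable. The rates are proved for BIGDC, not for the original BAGDC iteration. We have not optimized $\eta$ or the powers of $\kappa_*$, and we make no claim about empirical performance.

\begin{thebibliography}{99}\small
\bibitem{AB} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 2009.
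\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{CLS} H. Chen, J. Li and A. M.-C. So. Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization. \emph{NeurIPS}, 2025.
\bibitem{CXZ} L. Chen, J. Xu and J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. \emph{COLT}, 2024.
\bibitem{Clarke} Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051, 2026.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem{DYYZ} Y. Dong, J. Yang, W. Yao and J. Zhang. Newton-based methods for bilevel optimization beyond lower-level strong convexity. arXiv:2610.26839, 2026.
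\bibitem{EN} L. El Bourkhissi and I. Necoara. Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints. arXiv:2301.08345, 2023.
\bibitem{GW} S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{Glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 1963.
\bibitem{KS} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{JMLR}, 2022.
\bibitem{LDWW} B. Liu, K. Deng, Z. Wang and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.
\bibitem{BAGDC} R. Liu, X. Liu, W. Yao, S. Zeng and J. Zhang. Towards extremely fast bilevel optimization with self-governed convergence guarantees. arXiv:2205.10054, 2022.
\bibitem{BAMM} R. Liu, Y. Liu, W. Yao, S. Zeng and J. Zhang. Averaged method of multipliers for bi-level optimization without lower-level strong convexity. \emph{ICML}, 2023.
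\bibitem{Polyak} B. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 1964.
\bibitem{Rock} R. T. Rockafellar. Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. \emph{Math. Program.}, 2023.
\bibitem{GALET} Q. Xiao, S. Lu and T. Chen. A generalized alternating method for bilevel learning under the Polyak--{\L}ojasiewicz condition. arXiv:2306.02422, 2023.
\end{thebibliography}

\appendix
\section*{Supplemental Material}

\section{Proof of Proposition~\ref{prop:V}}
In this section, the constants $C$ and $O(\cdot)$ do not depend on $\eta$. The algorithm maintains $\kappa\ge G\ge1$. Hence $\theta\le\eta/G$, $\Lambda\ge1$ and $\gamma\Lambda=\theta$.

\paragraph{Step 1: one iteration.}
Let $k$ be accepted and assume $N_k\le G^2/\eta^2$. Drop the index $k$, and mark the index $k+1$ by $+$. Then
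\begin{equation}\label{small}
\gamma\sqrt N\le\theta,\qquad\kappa^2\gamma\sqrt N\le\eta,\qquad\|u^+\|,\|w^+\|\le2\sqrt N,\qquad\|u^+-u\|+\|w^+-w\|\le C\eta\sqrt N.
\end{equation}
Write $v^+=(1-\lambda)(v+\eta w^+)$ with $\lambda\in[0,1)$. Since $\|v\|\le\Lambda$, we have $\|v^+-v\|\le\eta\|w^+\|$ and $\lambda\le\eta\|w^+\|/\Lambda$. Therefore
\[
\lambda G\le\eta\theta\|w^+\|,\qquad\lambda\sqrt N\le\theta\|w^+\|,\qquad\lambda\le2\theta.
\]
We claim that
\begin{equation}\label{lin}
s^+=s+\eta Ju^++\zeta,\qquad r^+=(1-\lambda)(r-\eta J^\top w^+)+\xi,\qquad\|\zeta\|+\|\xi\|\le C\eta\theta\sqrt N.
\end{equation}
Indeed, Taylor's formula gives $\|\zeta\|\le\eta^2\gamma\|u^+\|^2/2$. Also
\[
\xi=\lambda\nabla F(z)+\nabla_z\Lag(z^+,v^+)-\nabla_z\Lag(z,v^+),
\]
so $\|\xi\|\le\lambda G+2\Lambda\eta\gamma\|u^+\|$. This proves \eqref{lin}. Note also that $\|J^+-J\|\le2\eta\theta$.

Expanding shows that the form $Q_A(a,p)=\|a\|^2+\|p\|^2-\ip a{Ap}$ satisfies $Q_A(a+Ap',p')=Q_A(a,p)$ when $p'=p-A^\top a$. Consequently,
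\begin{align*}
Q_{\eta J}(s+\eta Ju^+,u^+)&=Q_{\eta J}(s,u-\theta(u+r))=P-2\theta\ip u{u+r}+O(\eta\theta N),\\
Q_{-\eta J^\top}(r-\eta J^\top w^+,w^+)&=Q_{-\eta J^\top}(r,(1-\theta)w)=D-2\theta\|w\|^2+O(\eta\theta N).
\end{align*}
The factor $1-\lambda$ in \eqref{lin} decreases the squared norm and changes the mixed term by $O(\eta\theta N)$. Inserting $\zeta$, $\xi$ and $J^+$ also costs $O(\eta\theta N)$. Put $E=P+B/6$. Using $-2\ip u{u+r}\le\|r\|^2-\|u\|^2$ and the update of $B$, we obtain
\begin{align}
(D^+-D)/\theta&\le-2\|w\|^2+C\eta N,\label{D}\\
(E^+-E)/\theta&\le-\tfrac12\|u\|^2-\tfrac1{24}\|s\|^2+\tfrac32\|r\|^2+\tfrac12\|w\|^2+C\eta N.\label{E}
\end{align}
In the next identity, all terms containing $J$ cancel:
\[
\ip{r-\eta J^\top w^+}{u^+}+\ip{s+\eta Ju^+}{w^+}=\ip r{u^+}+\ip s{w^+}=(1-\theta)X-\theta\|r\|^2.
\]
By \eqref{lin}, the left side differs from $X^+$ by at most $C\lambda N+C\eta\theta N$. Since $\lambda N\le\theta\|w^+\|\sqrt N$, we get
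\begin{equation}\label{X}
(X^+-X)/\theta\le-\ip ru-\|r\|^2+C\|w\|\sqrt N+C\eta N.
\end{equation}
Next, $\Lag(z^+,v^+)=\Lag(z^+,v)-\gamma\ip{v^+-v}{s^+}$, and $\nabla_z\Lag(\cdot,v)$ is $2\Lambda$-Lipschitz. Hence
\begin{equation}\label{L}
\big(\Lag(z^+,v^+)-\Lag(z,v)\big)/(\eta\gamma)\le\ip ru+C\|w\|\sqrt N+C\eta N.
\end{equation}
Finally, let $Y=\ip vw/\kappa$, so that $|Y|\le G\|w\|/\eta$. We have $\ip v{Jr}=\ip{\nabla F(z)-r}r\le(G^2-\|r\|^2)/2$. Therefore
\begin{equation}\label{Y}
(Y^+-Y)/\theta\le G\|w\|/\eta+\tfrac12G^2-\tfrac12\|r\|^2+\|w\|^2+C\eta N.
\end{equation}

\paragraph{Step 2: a uniform bound.}
We show by induction that every accepted index satisfies
\begin{equation}\label{bound}
N_k\le CG^2\eta^{-3/2}\le G^2/\eta^2.
\end{equation}
The warm-up and the gradient test give $N_0\le2G^2$. Suppose that $k+1$ is accepted and that $N_j\le G^2/\eta^2$ for $j\le k$.

Put $m_j=\|r_j\|^2+\|w_j\|^2$ and $W_j=D_j+\sqrt\eta\,Y_j$. The inequality $G\|w\|/\sqrt\eta\le\|w\|^2/4+G^2/\eta$ shows that, at every index,
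\[
m_j/2-G^2/\eta\le W_j\le2m_j+G^2/\eta.
\]
With \eqref{D} and \eqref{Y}, it also gives $(W_{j+1}-W_j)/\theta\le-\sqrt\eta\,m_j/2+CG^2/\eta$ for $j\le k$. Thus
\[
W_{j+1}\le(1-\theta\sqrt\eta/4)W_j+C\theta G^2/\eta.
\]
Since $W_0\le G^2$, we get $m_j\le CG^2\eta^{-3/2}$ for $j\le k+1$.

At accepted indices $|B_j|\le\|s_j\|^2+\|u_j\|^2$. So $E_j$ lies between $1/2$ and $2$ times $\|s_j\|^2+\|u_j\|^2$. Now \eqref{E} gives
\[
E_{j+1}\le(1-\theta/48)E_j+C\theta G^2\eta^{-3/2}\qquad(j\le k).
\]
Since $E_0\le G^2$, the first inequality of \eqref{bound} follows at $k+1$. Both recursions start from index $0$, so its constant does not depend on $k$. The second inequality holds for small $\eta$.

\paragraph{Step 3: proof of (i) and (ii).}
Add \eqref{X}, \eqref{L}, one half of \eqref{E}, and $b$ times \eqref{D}. For $b\ge1$ and an absolute constant $C_1$, this yields
\[
(V^+-V)/(\eta\gamma)\le-N/48-b\|w\|^2+C_1\|w\|\sqrt N+C(1+b)\eta N.
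\]
Take $b=\max\{1,50C_1^2\}$, so that the two middle terms sum to at most $N/200$. Then take $\eta$ so small that the last term is at most $N/200$. This proves (i).

By \eqref{bound}, $\|c(z_k)\|\le\gamma G/\eta\le\kappa^{-2}$. By \eqref{bound} and $\theta\le\eta/G$,
\[
|V_k-F(z_k)|\le\theta\|s_k\|+C\eta\theta N_k/G\le C\eta^{1/4}\le\tfrac12,\qquad\eta\gamma N_k\le1
\]
for small $\eta$. Summing (i) and adding the term with $j=k$ proves (ii).

\paragraph{Step 4: proof of (iii).}
Put $z_{-1}=z_0$, $d_j=\dist(z_j,\M)$ and $Z_j=\theta(d_j^2-d_{j-1}^2)/(2\eta^2\gamma^2)$. Fix $j\le k$, and let $z_j-e$ be a nearest point of $\M$ to $z_j$. Then $\|e\|\le\kappa\gamma\|s_j\|$. By Taylor's formula and \eqref{small},
\[
\|J_je-\gamma s_j\|\le\|e\|^2/2\le\eta\gamma\|s_j\|/2.
\]
Moreover, $d_{j+1}\le\|e+\eta\gamma u_{j+1}\|$ and $d_{j-1}\le\|e-\eta\gamma u_j\|$. Hence, for small $\eta$,
\begin{align*}
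(Z_{j+1}-Z_j)/\theta&\le\ip e{u_{j+1}-u_j}/(\eta\gamma)+\tfrac12\big(\|u_{j+1}\|^2+\|u_j\|^2\big)\\
&\le\|s_j\|\|u_j+r_j\|-\|s_j\|^2+\|u_j\|^2+C\eta N_j\\
&\le3\|u_j\|^2+3\|r_j\|^2+3\|w_j\|^2-\tfrac14\|s_j\|^2.
\end{align*}
We also have $|d_{j+1}-d_j|\le\eta\gamma\|u_{j+1}\|$ and $\|s_j\|\le\|s_{j+1}\|+\eta\|u_{j+1}\|$. These give
\[
|Z_{j+1}|\le\|u_{j+1}\|\|s_j\|+\tfrac\theta2\|u_{j+1}\|^2\le\|s_{j+1}\|^2+\|u_{j+1}\|^2.
\]
Since $B_0=Z_0=0$, induction gives $B_j\ge Z_j$ for $j\le k+1$. In particular, $B_{k+1}\ge-\|s_{k+1}\|^2-\|u_{k+1}\|^2$.\qed

\section{Proof of Proposition~\ref{prop:cert}}
Put $g=f(x,\cdot)$, $H=\nabla^2g(y)$, $h=x'-x$, $d=y'-y$ and $e=\nabla g(y')-\nabla g(y)$.

\paragraph{Step 1: convexity reduces the linearization error.}
We claim that
\begin{equation}\label{key}
\|e-Hd\|\le\delta\|d\|^2+\frac{\|e\|^2}{2\delta\tau^2}.
\end{equation}
Since $0\preceq\nabla^2g\preceq I$, we have $\|e-Hd\|\le\|d\|$. This proves the claim when $\|d\|\ge1/\delta$.

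Otherwise, fix $t\in[0,1]$ and a unit vector $a$. The function $\psi(\alpha)=\ip{\nabla^2g(y+td+\alpha a)d}d$ is nonnegative. By the choice of $\tau$,
\[
0\le\psi(\pm\tau)\le\psi(0)\pm\tau\psi'(0)+\tau\delta\|d\|^2.
\]
It follows that
\[
\big|\nabla^3g(y+td)[d,d,a]\big|\le\tau^{-1}\ip{\nabla^2g(y+td)d}d+\delta\|d\|^2.
\]
Integrate this bound, using $\int_0^1\ip{\nabla^2g(y+td)d}d\,dt=\ip ed$. We obtain
\[
\ip{e-Hd}a=\int_0^1(1-t)\nabla^3g(y+td)[d,d,a]\,dt\le\frac{\ip ed}\tau+\frac\delta2\|d\|^2.
\]
Young's inequality now gives \eqref{key}.

\paragraph{Step 2: proof of \eqref{cert}.}
Pass from $z$ to $z'$ through the point $(x,y')$. Strong convexity and Assumption~\ref{as:1} give
\begin{align*}
F(z')-F(z)-\ip{\nabla F(z)}{z'-z}&\ge\tfrac\sigma2\|d\|^2-\|h\|\|d\|-\tfrac12\|h\|^2,\\
\|c(z')-c(z)-J(z)(z'-z)\|&\le\|e-Hd\|+\|h\|\|d\|+\tfrac12\|h\|^2.
\end{align*}
By \eqref{key} and $\Lambda\delta=\sigma/8$,
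\[
\Lag(z',v)-\Lag(z,v)-\ip r{z'-z}\ge\frac{3\sigma}8\|d\|^2-2\Lambda\|h\|\|d\|-\Lambda\|h\|^2-\frac{4\Lambda^2}{\sigma\tau^2}\|e\|^2.
\]
Now use $2\Lambda\|h\|\|d\|\le\sigma\|d\|^2/8+8\Lambda^2\|h\|^2/\sigma$ and $\|e\|^2\le2\|c(z')-c(z)\|^2+2\|h\|^2$. This proves \eqref{cert}.

\paragraph{Step 3: consequences.}
On the closed set $\M$ we have $\Lag(\cdot,v)=F$. By \eqref{cert}, the function $F(z')+\frac\rho2\|x'-x\|^2$ is coercive on $\M$, so it has minimizers there. These are exactly the points $\hat z=(\hat x,y^*(\hat x))$ with $\hat x\in\mathrm{Prox}_\rho(x)$. Fix one of them and write $\hat z-z=(h,d)$.

Let $\ell=\dist(z,\M)$, so that $\|c(z)\|\le\ell$. Compare $\hat z$ with a nearest point of $\M$ to $z$. Since $\nabla_z\Lag(\cdot,v)$ is $2\Lambda$-Lipschitz,
\[
F(\hat z)+\tfrac\rho2\|h\|^2\le\Lag(z,v)+\|r\|\ell+(\Lambda+\tfrac\rho2)\ell^2.
\]
Combining this with \eqref{cert} at $z'=\hat z$ and with $\rho\ge4\varrho$, we get
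\[
\tfrac\rho4\|h\|^2+\tfrac\sigma4\|d\|^2\le-\ip r{(h,d)}+\|r\|\ell+(\Lambda+\varrho+\tfrac\rho2)\ell^2.
\]
By Young's inequality, $\frac\rho8\|h\|^2+\frac\sigma8\|d\|^2\le3\|r\|^2/\sigma+\rho\ell^2$. Multiplying by $8\rho$ and using $\rho\sigma\ge1$ proves \eqref{transfer}.

If $\KKT(z,v)=0$, then \eqref{cert} reads
\[
F(z')\ge F(z)+\tfrac\sigma4\|y'-y\|^2-\varrho\|x'-x\|^2\qquad(z'\in\M).
\]
Taking $x'=x$ gives $y=y^*(x)$. Minimizing over $y'\in\Sol(x')$ gives the last assertion.\qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:unif}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each warm-up step lowers $f$ by at least $\theta^4/2$. By boundedness, every warm-up ends and $G$ is doubled finitely often. After the last doubling, each stage accepts its first point. So $(z^k)$ is an infinite sequence.

We first note a consequence of compactness. If $c(z^k)\to0$, the limit points of $(z^k)$ form a compact subset of $\M$. Cover it by finitely many neighborhoods on which the error bound holds. This gives a constant $\bar\kappa\ge1$ with
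\begin{equation}\label{late}
\dist(z^k,\M)\le\bar\kappa\|c(z^k)\|\quad\text{for all large }k.
\end{equation}
If there were infinitely many stages, then $\kappa\to\infty$, and $c(z^k)\to0$ by Proposition~\ref{prop:V}(ii). By \eqref{late} and Proposition~\ref{prop:V}(iii), a sufficiently late stage would never end. This is a contradiction, so there is a last stage.

(a) In the last stage, Proposition~\ref{prop:V}(ii) gives $\sum_kN_k<\infty$. Any summable sequence $a_k\ge0$ satisfies $\min_{k\le K}a_k\le\frac2K\sum_{k\ge K/2}a_k=o(1/K)$. The multipliers are bounded by the last value of $\Lambda$, so all limit points are KKT points.

(b) The derivative $\nabla_y^3f$ is uniformly continuous on compact sets. So a single $\tau$, and hence a single $\varrho$, serves in Proposition~\ref{prop:cert} for all iterates and limit points. Put $\rho_0=4\varrho$. By \eqref{transfer}, every $\Hyp_\rho(x^k,y^k)$ is finite. By \eqref{late}, it is at most $24\rho^2\bar\kappa^2\KKT(z^k,v^k)$ for large $k$. The claim on limit points is the last assertion of Proposition~\ref{prop:cert}.

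(c) We use the standard finite-length argument (see \cite{AB}) in the last stage. Here $C'$ denotes constants that may depend on the problem. We have $|V_k-\Lag(z_k,v_k)|\le C'N_k\to0$, and $V_k$ decreases to a finite limit $V_\infty$. So $\Lag=V_\infty$ on the compact set of limit points of $(z_k,v_k)$.

The {\L}ojasiewicz gradient inequality for analytic functions, with a finite cover of this set, gives $\vartheta\in[1/2,1)$ such that
\[
|\Lag(z_k,v_k)-V_\infty|^\vartheta\le C'\|\nabla\Lag(z_k,v_k)\|\le C'\sqrt{N_k}\quad\text{for large }k.
\]
Thus $T_k=V_k-V_\infty$ satisfies $T_k^\vartheta\le C'\sqrt{N_k}$ for large $k$. If some $T_k=0$, then $N_j=0$ for all $j\ge k$. Otherwise, concavity and Proposition~\ref{prop:V}(i) give
\[
T_k^{1-\vartheta}-T_{k+1}^{1-\vartheta}\ge(1-\vartheta)T_k^{-\vartheta}(T_k-T_{k+1})\ge\sqrt{N_k}/C'.
\]
In both cases $\sum_k\sqrt{N_k}<\infty$. The steps in $(z,v)$ have length $O(\sqrt{N_k})$, so the sequence converges. The square roots of the residuals are summable, which gives the rates.
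\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
All warm-ups together form one run of gradient descent on the convex $1$-smooth function $f(x_{\rm in},\cdot)$. Along such a run, the distance to any minimizer and the gradient norm do not increase, and the gap after $t$ steps is at most $R^2/(2t)$. Hence $\|\tilde y-y_{\rm in}\|\le2R$, and the gradient norm after $2t$ steps is at most $R/t$.

By Proposition~\ref{prop:V}(ii), all starting points and accepted points lie in $\Omega$. On $\Omega$ we have $\|\nabla F\|^2\le2(F-\inf F)\le2\Delta$. Every other tested point is within $2\theta^2\le1$ of an accepted point. So $G\le6\sqrt\Delta$ at all times.

By Proposition~\ref{prop:V}(iii), the first test ends a stage only if $\kappa<\kappa_*$. So $\kappa\le6\kappa_*$ at all times. The product $\kappa^2G$ at least doubles from one stage to the next. These facts give the bound on warm-up and rejected steps.

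By Proposition~\ref{prop:V}(ii), a stage contributes at most $100\Delta\kappa^2G/\eta^3$ to the sum of the KKT residuals. Summing the geometric series gives
\[
\sum_k\KKT(z^k,v^k)\le C\kappa_*^2\Delta^{3/2},
\]
which proves the first rate.

For the second, apply Proposition~\ref{prop:cert} with $\Lambda=36\kappa_*\sqrt\Delta/\eta$ and $\tau=\delta$. Then $\varrho\le C\kappa_*^4\Delta^2/\sigma^3$. Since $z^k\in\Omega$, inequality \eqref{transfer} gives $\Hyp_\rho(x^k,y^k)\le24\rho^2\kappa_*^2\KKT(z^k,v^k)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\paragraph{Construction.}
Fix smooth functions $\chi,\beta:\R\to[0,1]$. We require $\chi=0$ on $(-\infty,1/2]$, $\chi=1$ on $[3/4,\infty)$, and $\chi'>0$ in between. We require $\beta=1$ on $(-\infty,1]$ and $\beta=0$ on $[2,\infty)$. Define $h$ on $[0,\infty)$ by $h(0)=h'(0)=0$ and $h''(t)=\min\{2t,4\}$.

Write $y=(y_0,p)\in\R\times\R^n$, and put
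\[
q(p)=\|p\|^2\chi\Big(\frac{\ip\nu p}{\|p\|}\Big)\beta(\|p\|),\qquad\Pi(y)=y_0\,q(p)\,\beta\Big(\frac{y_0^2}{\|p\|^2}\Big),
\]
with both equal to zero at $p=0$. For a small absolute constant $a\in(0,1/4]$, let
\[
f_\nu=\tfrac12y_0^2+h(\|p\|)-\ip xp+a\Pi(y),\qquad F=\tfrac12(y_0+1/a)^2+\tfrac12\|p\|^2.
\]

\paragraph{Proof of (a).}
The function $\Pi$ is smooth away from the origin, and it is supported where $|y_0|\le\sqrt2\|p\|$ and $\|p\|\le2$. It is a fixed function of $y_0$, $\ip\nu p$ and $\|p\|^2$. Apart from the factor $\beta(\|p\|)$, it is homogeneous of degree three. Hence, away from the origin, $\|\nabla^j\Pi\|\le C\|p\|^{3-j}$ for $j\le3$, with $C$ independent of $n$. Likewise $\|\nabla^jq\|\le C\|p\|^{2-j}$ for $j\le2$.

So $f_\nu$ has a bounded Lipschitz Hessian, with absolute constants. Dividing $f_\nu$ by an absolute constant gives the stated normalization and does not change $\varphi$. We omit this factor.

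The Hessian of $y_0^2/2+h(\|p\|)$ is at least $\min\{1,\|p\|\}I$. On the support of $\Pi$, this is at least $\|p\|I/2$. Choose $a$ so that $a\|\nabla^2\Pi\|\le\|p\|/4$. Then $\nabla^2_{yy}f_\nu\succ0$ for $p\ne0$, and $\partial_{y_0}^2f_\nu\ge1/2$ everywhere. Thus $f_\nu(x,\cdot)$ is strictly convex. It grows quadratically, so $\Sol(x)$ is a singleton for every $x$.

Suppose $J^\top v=0$ with $v=(v_0,v_p)$. The $x$-block gives $v_p=0$, and then $\partial_{y_0}^2f_\nu\ge1/2$ gives $v_0=0$. So LICQ holds everywhere.

For fixed $p$, the point $y_0=-aq(p)$ satisfies $|y_0|\le\|p\|/2$. It is therefore the unique root of $\partial_{y_0}f_\nu$. It follows that
\[
\M=\{(X(p),-aq(p),p):p\in\R^n\},\qquad X(p)=\nabla_p\,h(\|p\|)-a^2q(p)\nabla q(p).
\]
For any $z=(x,y_0,p)$, we have $|y_0+aq(p)|\le2\|c(z)\|$, and therefore $\|x-X(p)\|\le C\|c(z)\|$. This is a global error bound. At the input $(0,0)$ we have $R=0$ and $\Delta=2+1/(2a^2)$. This proves (a).

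\paragraph{Location of the small subgradients.}
Every $x$ equals $X(p)$ for some $p$, and
\[
\Phi(p):=\varphi(X(p))=\frac1{2a^2}+\frac12\|p\|^2-q(p)+\frac{a^2}2q(p)^2.
\]
Let $\xi$ be a Fr\'echet subgradient of $\varphi$ at $X(p)$. Since $X$ and $\Phi$ are $C^1$, we have $\nabla\Phi(p)=DX(p)^\top\xi$. Moreover, $\|DX(p)\|\le C\|p\|$. Consider three cases.
\begin{itemize}
\item Let $p\ne0$ satisfy $\|p\|\ge2$ or $\ip\nu p\le\|p\|/2$. Then $\nabla\Phi(p)=p$, so $\|\xi\|\ge1/C$.
\item Let $0<\|p\|\le1$, and put $t=\ip\nu p/\|p\|$. Then
\[
\|p-\nabla q(p)\|^2=\|p\|^2\big[(1-2\chi(t))^2+\chi'(t)^2(1-t^2)\big].
\]
The bracket has a positive minimum on $[-1,1]$, and $\|a^2q\nabla q\|\le Ca^2\|p\|$. So $\|\xi\|\ge1/C$ when $a$ is small.
\item Let $p=0$. For small $t>0$, we have $X(t\nu)=(t^2-2a^2t^3)\nu$ and $\Phi(t\nu)-\Phi(0)=-t^2/2+a^2t^4/2$. Hence $\ip\xi\nu\le-1/2$.
\end{itemize}
Choose $\epsilon_0\le0.1$ smaller than these lower bounds on $\|\xi\|$. Then $\|\xi\|\le\epsilon_0$ forces $1<\|p\|<2$ and $\ip\nu p>\|p\|/2$. For small $a$, such a point $p$ has $\ip\nu{X(p)}\ge0.4$ and $\|X(p)\|\le4.9$. Every $\epsilon_0$-near-stationary point $x$ therefore satisfies
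\begin{equation}\label{corr}
\ip\nu x\ge0.3\quad\text{and}\quad\|x\|\le5.
\end{equation}

\paragraph{Proof of (b) and (c).}
The origin is a KKT point with multiplier $v=(1/a,0)$, and $x=0$ violates \eqref{corr}. This proves (b).

For (c), fix the random seed of the algorithm. Run it on the reference problem obtained by deleting the term $a\Pi$. The queries and the output of this run do not depend on $\nu$. At a query with $\ip\nu p\le\|p\|/2$, the function $\Pi$ and its first two derivatives vanish. If all $K$ queries are of this kind, the run on $f_\nu$ coincides with the reference run.

For a fixed unit vector $e$ and $0\le t<1$, the spherical cap bound \cite{Ball} states that $\Pr(\ip\nu e\ge t)\le\exp(-nt^2/2)$. So the two runs differ with probability at most $K\exp(-n/8)$. By the same bound with $t=1/20$, the reference output satisfies \eqref{corr} with probability at most $\exp(-n/800)$. Adding these bounds and averaging over the seed proves (c).\qed

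\end{document}
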